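\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tc}{\hat\tau^{CBPS}}
\newcommand{\ta}{\hat\tau^{AIPW}}
\newcommand{\bml}{\hat\beta^{ML}}
\newcommand{\gols}{\hat\gamma^{OLS}}
\newcommand{\pto}{\xrightarrow{p}}

\title{\bf An exact regression identity for the covariate balancing difference-in-differences estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the double robustness theorem of \citet{LM} for the covariate balancing propensity score (CBPS) difference-in-differences (DID) estimator. The estimator coincides exactly with an augmented inverse probability weighting (AIPW) estimator whose propensity score parameter is held fixed, provided that the outcome regression is weighted by secant slopes of the odds. This identity yields (i) local efficiency, (ii) doubly robust consistency and (iii) doubly robust inference, at full strength and without any convergence rate for the balancing step. The fourth property claimed for the estimator, faster convergence than AIPW when both working models are locally misspecified, is false as stated. We give a counterexample and obtain the correct expansion from the same identity.
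\end{abstract}

\section{Introduction}

Difference-in-differences (DID) designs identify the average treatment effect on the treated (ATT) from parallel trends in untreated outcomes. When trends are parallel only given covariates, the ATT can be estimated by outcome regression \citep{HIT}, by inverse probability weighting \citep{Ab}, or by the augmented inverse probability weighting (AIPW) estimator that combines them \citep{SZ}. \citet{LM}, henceforth LM, study weighting by the covariate balancing propensity score (CBPS) of \citet{IR}; see also \citet{GPE}. Their Theorem 3 states that one influence function describes this estimator whichever working model is correct. We take it as the main theorem, since it contains their Theorems 1 and 2 on efficiency and consistency. Their Theorem 4 concerns local misspecification of both models.

Existing proofs linearize the estimator in the estimated propensity score parameter. LM assume that this first step is asymptotically linear, expand, and check case by case that its contribution vanishes. For the logistic link, the estimator equals the improved estimator of \citet{SZ}, as \citet{SUW} show. Its double robustness for inference in that case is due to Sant'Anna and Zhao, who build on \citet{VV}. \citet{ZP} analyze the same weights through a stacked system of estimating equations. In survey sampling, calibration estimators are approximated by regression estimators \citep{DS}. In the recent version of \citet{LK}, the error of this approximation is quadratic in the first step, and a rate for the first step is again used to control it.

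In this paper, we replace the approximation by an equality in which the estimated propensity score survives only in the weights of a regression. This has two consequences. Firstly, LM's Theorems 1--3 reduce to a single observation: the remainder is a centered sample mean multiplied by the error of a consistent least squares coefficient. The balancing step needs only to be consistent, and the remainder is treated in the same way whichever model is correct. Secondly, the identity settles the locally misspecified case. If the two models are wrong by amounts $\xi$ and $\delta$, the bias is in general of order $\xi\delta$, and not $\xi^2\delta$ as LM's Theorem 4 asserts. That theorem therefore cannot be proved, and we prove a corrected version.

The ingredients have precedents. The freedom to subtract any linear function of balanced covariates is used by \citet{Fan}, \citet{SUW} and LM. Writing nonlinear weights in exactly linear form by means of intermediate slopes is a device found in \citet{Kott} for calibration and in \citet{NS} for generalized empirical likelihood. Our contribution is to use these two devices together to shorten and correct the theory of the CBPS DID estimator.

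\medskip
\textbf{Organization of this paper:} Section 2 fixes notation. Section 3 derives the identity and states the theorems, numbered as in LM. Section 4 presents the counterexample, and Section 5 concludes. The regularity conditions and the remaining proofs are in the Appendix.

\section{Difference-in-differences}

\subsection{Setup}

A unit has covariates $X\in\mathbb R^d$ with first entry one, a treatment indicator $D$, and integrable potential outcomes $Y_t(0),Y_t(1)$ in periods $t=0,1$. Treatment takes place between the periods, so we observe $Y_0=Y_0(0)$ and $Y_1=Y_1(D)$. The target is $\tau=E[Y_1(1)-Y_1(0)\mid D=1]$. Write
\[
\Delta Y=Y_1-Y_0,\quad p=E[D],\quad \pi(X)=E[D\mid X],\quad m=E[\Delta Y\mid X,D=0],\quad e=\Delta Y-m .
\]
Sample means are denoted by $E_n$, and $\bar D=E_n[D]$. The identifying assumptions are those of LM.

\begin{assumption}
The sample consists of $n$ independent copies of $(Y_0,Y_1,D,X)$.
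\end{assumption}
\begin{assumption}
$E[Y_1(0)-Y_0(0)\mid X,D=1]=m$ almost surely.
\end{assumption}
\begin{assumption}
There is $\varepsilon>0$ with $p>\varepsilon$ and $\pi(X)\le1-\varepsilon$ almost surely.
\end{assumption}

The definition of $m$ and Assumption 2 give, respectively,
\begin{equation}\label{id}
E[(1-D)e\mid X]=0,\qquad E[De]=p\tau .
\end{equation}

\subsection{Existing DID estimators}

The working models are $X'\gamma$ for $m$ and $\pi_\beta=\pi(X'\beta)$ for the propensity score. The link is known but need not be logistic, and $\dot\pi_\beta$ denotes its derivative at $X'\beta$. Define
\[
w_\beta=\frac{D-\pi_\beta}{1-\pi_\beta}=D-(1-D)\frac{\pi_\beta}{1-\pi_\beta},
\qquad
s_\beta=\frac{(1-D)\dot\pi_\beta}{(1-\pi_\beta)^2},
\]
so that $\partial w_\beta/\partial\beta=-s_\beta X$. Let $w$ be the weight formed with the true score $\pi(X)$, and put
\[
\hat\tau(\beta,\gamma)=\frac{E_n[w_\beta(\Delta Y-X'\gamma)]}{\bar D},\qquad
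\eta(\beta,\gamma)=\frac{w_\beta(\Delta Y-X'\gamma)-D\tau}{p},\qquad
\eta^e=\frac{we-D\tau}{p}.
\]

(i) The AIPW estimator is $\ta=\hat\tau(\bml,\gols)$. It uses maximum likelihood for $\beta$ and least squares in the comparison group for $\gamma$.

(ii) The CBPS estimator is $\tc=\hat\tau(\hat\beta,0)$, where $\hat\beta$ solves the balancing equation
\begin{equation}\label{bal}
E_n[w_{\hat\beta}X]=0 .
\end{equation}

Both $\hat\beta$ and $\bml$ are computed from $(D_i,X_i)_{i\le n}$ alone.

\section{CBPS DID estimator}

\subsection{An exact identity}

Fix any $\beta$ such that the weights are continuously differentiable on the segment from $\beta$ to $\hat\beta$. Then
\begin{equation}\label{sec}
w_\beta-w_{\hat\beta}=\tilde s\,X'(\hat\beta-\beta),
\qquad\text{where}\quad
\tilde s=\int_0^1 s_{\beta+t(\hat\beta-\beta)}\,dt .
\end{equation}
For a comparison unit, $\tilde s$ is the secant slope of the odds between $X'\beta$ and $X'\hat\beta$. For a treated unit it is zero. Suppose that $\tilde H=E_n[\tilde sXX']$ is nonsingular, and let
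\[
\tilde\gamma=\tilde H^{-1}E_n[\tilde sX\Delta Y]
\]
be the least squares coefficient of $\Delta Y$ on $X$ with weights $\tilde s$. We have
\begin{equation}\label{key}
\boxed{\ \tc=\hat\tau(\hat\beta,\tilde\gamma)=\hat\tau(\beta,\tilde\gamma).\ }
\end{equation}
The first equality is the balancing equation \eqref{bal}. The second follows from \eqref{sec} and the normal equations $E_n[\tilde sX(\Delta Y-X'\tilde\gamma)]=0$. Since $\hat\tau(\beta,\cdot)$ is affine, it follows that for every $\gamma$,
\begin{equation}\label{master}
\bar D\,(\tc-\tau)=p\,E_n[\eta(\beta,\gamma)]-E_n[w_\beta X]'(\tilde\gamma-\gamma).
\end{equation}
Each result on $\tc$ below comes from a choice of $(\beta,\gamma)$ in \eqref{master}.

\subsection{Local efficiency}

Our regularity condition for a fixed distribution is Assumption B in Appendix A1, where we check that it follows from LM's Assumption A. For the CBPS estimator it requires moment bounds, a nonsingular matrix $H=E[s_{\beta_0}XX']$, and consistency of $\hat\beta$ for the root $\beta_0$ of $E[w_\beta X]=0$.

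\begin{theorem}
Let Assumptions 1--3 and B(i) hold. If both working models are correct, then
\[
\sqrt n(\tc-\tau)=\sqrt n\,E_n[\eta^e]+o_p(1)\xrightarrow{d}N\bigl(0,E[(\eta^e)^2]\bigr).
\]
\end{theorem}

By Proposition 1(a) of \citet{SZ}, $E[(\eta^e)^2]$ is the semiparametric efficiency bound for $\tau$ with panel data under Assumptions 1--3. As in LM, that result serves only to interpret the variance.

\subsection{Double robustness}

We now allow one of the working models to fail.

\begin{theorem}
Let Assumptions 1--3 and B(i) hold. If $\pi_\beta=\pi(X)$ a.s.\ for some $\beta$, or $X'\gamma=m$ a.s.\ for some $\gamma$, then $\tc\pto\tau$.
\end{theorem}

Put $\gamma_0=H^{-1}E[s_{\beta_0}X\Delta Y]$. This is the probability limit of LM's coefficient $\hat\gamma^{CBPS}$, which is defined like $\tilde\gamma$ but with weights $s_{\hat\beta}$. Let $(\beta_1,\gamma_1)$ be the probability limit of $(\bml,\gols)$.

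\begin{theorem}
Let Assumptions 1--3 and B hold. If $\pi_{\beta_0}=\pi(X)$ a.s.\ or $X'\gamma_0=m$ a.s., then
\begin{equation}\label{drc}
\sqrt n(\tc-\tau)=\sqrt n\,E_n[\eta(\beta_0,\gamma_0)]+o_p(1).
\end{equation}
If $\pi_{\beta_1}=\pi(X)$ a.s.\ or $X'\gamma_1=m$ a.s., then
\begin{equation}\label{dra}
\sqrt n(\ta-\tau)=\sqrt n\,E_n[\eta(\beta_1,\gamma_1)]+O_p(1).
\end{equation}
\end{theorem}

The reason for \eqref{drc} can be read from \eqref{master} at $(\beta_0,\gamma_0)$. The average $E_n[w_{\beta_0}X]$ is centered by the definition of $\beta_0$, and $\tilde\gamma\pto\gamma_0$ because secant slopes converge to tangent slopes. Their product is thus $o_p(n^{-1/2})$ whether or not either model is correct. Correct specification is needed only to center $\eta(\beta_0,\gamma_0)$.

\subsection{Convergence rate under local misspecification}

Following \citet{Fan}, LM let the distribution drift with $n$ as follows.

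\begin{assumption}
$\pi(X)=\pi_{\beta^*}\exp(\xi u)$ and $m=X'\gamma^*+\delta r$, where $u$ and $r$ are bounded functions of $X$ and $\xi,\delta\to0$.
\end{assumption}

Write $\pi^*=\pi_{\beta^*}$, $\omega=\pi^*/(1-\pi^*)$ and $\kappa=\dot\pi_{\beta^*}/(1-\pi^*)$. LM's Theorem 4 asserts that
\begin{equation}\label{claim}
\tc-\tau=E_n[\eta^e]+O_p\bigl(\xi^2|\delta|+(|\xi|+|\delta|)n^{-1/2}\bigr)
\end{equation}
whenever the vector
\begin{equation}\label{vec}
v=E\Bigl[\Bigl\{\frac{u}{1-\pi^*}-\kappa X'E[\kappa XX']^{-1}E[\omega uX]\Bigr\}X\Bigr]
\end{equation}
is nonzero, and that $\ta$ obeys the same bound with $|\xi\delta|$ in place of $\xi^2|\delta|$. Multiplying out shows that $v=E[uX/(1-\pi^*)]-E[\omega uX]=E[uX]$.

To state what is true, define
\[
\rho=E[\kappa XX']^{-1}E[\kappa Xr],\qquad
K=\frac{E[\omega u\,(r-X'\rho)]}{E[\pi^*]},\qquad
R_n=\frac{|\xi|+|\delta|}{\sqrt n}+\frac1n .
\]
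Assumption L in Appendix A1 makes the regularity conditions uniform in $n$.

\begin{theorem}
Under Assumptions 1--4 and L, and whatever the value of $v$,
\begin{align}
\tc-\tau&=E_n[\eta^e]+K\xi\delta+o_p(|\xi\delta|)+O_p(R_n),\label{locc}\\
\ta-\tau&=E_n[\eta^e]+O_p(|\xi\delta|+R_n).\label{loca}
\end{align}
If the derivative of the link is Lipschitz, the term $o_p(|\xi\delta|)$ can be replaced by $O_p(\xi^2|\delta|)$.
\end{theorem}

The term $n^{-1}$ in $R_n$ is absorbed by the others when $|\xi|+|\delta|$ is at least of order $n^{-1/2}$. In that range \eqref{loca} is LM's bound for AIPW, and for smooth links \eqref{claim} holds if $K=0$. The condition $v\ne0$ does not make $K$ vanish, as the next section shows.

\section{A counterexample}

\subsection{Data generating process}

Let $Z$ be uniform on $\{-1,0,1\}$, let $X=(1,Z)'$, and use the logistic link with parameter set $[-1,1]^2$. For $0\le\xi,\delta\le1/2$, set
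\[
\pi(X)=\tfrac12\exp(\xi Z^2),\qquad Y_0=0,\qquad Y_1(0)=Y_1(1)=\delta Z^2+V,
\]
where $V$ is standard normal and independent of $(D,Z)$. Thus $\tau=0$, $\beta^*=\gamma^*=0$ and $u=r=Z^2$.

\subsection{Results}

\begin{proposition}
As $\xi,\delta\to0$, this design satisfies Assumption L and the hypotheses of LM's Theorem 4.

(i) If $\xi=\delta=n^{-1/5}$, then $n^{2/5}(\tc-\tau)\pto4/9$ and $\ta-\tau=O_p(n^{-2/5})$.

(ii) If $\xi=\delta=0$, then neither $\tc-\tau-E_n[\eta^e]$ nor $\ta-\tau-E_n[\eta^e]$ is $o_p(n^{-1})$.
\end{proposition}

In case (i), \eqref{claim} would give $\tc-\tau=O_p(n^{-1/2})$. Hence \eqref{claim} is false, and CBPS does not converge faster than AIPW in this design. Case (ii) shows that the term $n^{-1}$ in Theorem 4 cannot be dropped.

The constant $4/9$ can be checked by hand. By symmetry $Z$ is already balanced in the population, so the population CBPS weights are constant within each group. The population version of the estimator is then the plain difference in means,
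\[
\delta\bigl(E[Z^2\mid D=1]-E[Z^2\mid D=0]\bigr)=\frac{\delta\{\exp(\xi)-1\}}{9p(1-p)}\sim\frac49\,\xi\delta .
\]

The error in LM's Appendix A8 is the attempt to cancel this term by a choice of the free coefficient $\gamma$. Because $E[w_{\beta_0}X]=0$, the bias $E[w_{\beta_0}(m-X'\gamma)]/p$ does not depend on $\gamma$. It appears to do so there because $\pi^*(1+\xi u)-\pi^*$ is simplified to $\xi u$ instead of $\xi\pi^*u$. Once the factor $\pi^*$ is restored in the first term of \eqref{vec}, that vector is identically zero.

\section{Conclusion}

Balancing makes the estimator insensitive to the regression coefficient, and secant weighting makes it insensitive to the move from $\hat\beta$ to a fixed $\beta$. These two facts prove local efficiency and both forms of double robustness for a general link. They also show that under local misspecification the CBPS DID estimator has the product bias familiar from AIPW, with the explicit constant $K$. We make no claim about the related result of \citet{Fan} for the average treatment effect, which concerns a different estimator.

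\appendix
\section{Mathematical appendix}

\subsection*{A1. Regularity conditions}

Let $G=\|X\|(\|X\|+|\Delta Y|)$. Call $\beta$ \emph{regular} if, on some ball $\mathcal N$ around $\beta$, the map $b\mapsto\pi_b$ is a.s.\ continuously differentiable and less than one, and
\[
E\Bigl[\sup_{b\in\mathcal N}|s_b|\,G\Bigr]<\infty,\qquad E\bigl[w_\beta^2(\|X\|^2+|\Delta Y|^2)\bigr]<\infty .
\]

\noindent\textbf{Assumption B.} (i) The equation $E[w_\beta X]=0$ has a unique root $\beta_0$ in the parameter set. This root is regular, $H$ is nonsingular, and $\hat\beta\pto\beta_0$. (ii) For the AIPW estimator only, $(\bml,\gols)=(\beta_1,\gamma_1)+O_p(n^{-1/2})$ with $\beta_1$ regular.

\medskip
\noindent\emph{LM's Assumption A implies Assumption B.} Assumption A provides unique interior pseudo-true values and consistent, asymptotically linear first steps. It also provides a continuously differentiable link with $0<c\le\dot\pi_b\le C$, and square integrability of $w_\beta(\Delta Y-X'\gamma)$ at the pseudo-true values.\footnote{LM print $1-\pi(X)$ for $1-\pi_\beta$ in this condition. By \eqref{bd} and Assumption 3, the two versions are equivalent.} It remains to check regularity and nonsingularity.

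Take a ball of radius $2a$ around a pseudo-true value, inside the parameter set, and let $b$ lie within $a$ of its center. Moving $b$ by $\pm aX/\|X\|$ changes the probability $\pi_b$ by at least $ca\|X\|$ in each direction, so
\begin{equation}\label{bd}
ca\|X\|\le\pi_b\le1-ca\|X\| .
\end{equation}
As $\|X\|\ge1$, it follows that $X$, $w_b$, $1/w_b$ and $s_b$ are uniformly bounded. Hence $E|\Delta Y|^2<\infty$, and the pseudo-true value is regular. If $X'h=0$ a.s.\ for some $h\neq0$, that value would not be unique. Thus $H\succeq c\varepsilon E[XX']\succ0$.

\medskip
Assumption A is phrased for a single distribution. Along the sequence in Assumption 4 we use the following uniform counterpart.

\medskip
\noindent\textbf{Assumption L.} The law of $X$, the objects $u,r,\beta^*,\gamma^*$, the positive constants $\varepsilon,c,C$ and a ball $\mathcal N$ around $\beta^*$ do not depend on $n$, and:

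(i) $\|X\|\le C$, $E|\Delta Y|^2\le C$, and $E[XX']$ is nonsingular.

(ii) On $\mathcal N$, $\pi_b$ is continuously differentiable, $c\le\pi_b\le1-c$ and $c\le\dot\pi_b\le C$.

(iii) $\Pr(\hat\beta\in\mathcal N)\to1$. For the AIPW estimator only, $\bml=\beta_{1n}+O_p(n^{-1/2})$, where $\beta_{1n}\in\mathcal N$ solves the population likelihood equation.

\subsection*{A2. Proof of Theorems 1--3}

Take $\beta=\beta_0$ in Section 3.1, and let $M_a=\sup_{\|b-\beta_0\|\le a}|s_b-s_{\beta_0}|$. For each small $a>0$, with probability tending to one, $|\tilde s-s_{\beta_0}|\le M_a$ for all units. Moreover $E[M_aG]\to0$ as $a\to0$, by dominated convergence. Markov's inequality therefore gives
\begin{equation}\label{cont}
E_n\bigl[|\tilde s-s_{\beta_0}|\,G\bigr]=o_p(1).
\end{equation}
By the law of large numbers, $\tilde H\pto H$ and $\tilde\gamma\pto\gamma_0$. The same argument with $s_{\hat\beta}$ in place of $\tilde s$ gives $\hat\gamma^{CBPS}\pto\gamma_0$.

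Next, \eqref{id} gives $E[w_\beta e]=p\tau$ for regular $\beta$, and with it the usual product formula
\begin{equation}\label{prod}
p\,E[\eta(\beta,\gamma)]=E\Bigl[\frac{\pi(X)-\pi_\beta}{1-\pi_\beta}\,(m-X'\gamma)\Bigr].
\end{equation}
Under the hypothesis of \eqref{drc}, both $\eta(\beta_0,\gamma_0)$ and $w_{\beta_0}X$ are thus centered and square integrable, so their sample means are $O_p(n^{-1/2})$. Since $\tilde\gamma\pto\gamma_0$ and $\bar D\pto p$, identity \eqref{master} proves \eqref{drc}.

If $\pi_\beta=\pi(X)$ for some $\beta$, then $E[w_\beta X]=0$ and so $\beta=\beta_0$. If $X'\gamma=m$ for some $\gamma$, then $E[s_{\beta_0}X\Delta Y]=H\gamma$ by \eqref{id}, and so $\gamma=\gamma_0$. Hence \eqref{drc} implies Theorem 2. When both models are correct, $\eta(\beta_0,\gamma_0)=\eta^e$, and the central limit theorem gives Theorem 1.

For AIPW, apply \eqref{sec} to the pair $(\beta_1,\bml)$, with the corresponding $\tilde s$:
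\begin{align*}
\bar D(\ta-\tau)=p\,E_n[\eta(\beta_1,\gamma_1)]&-E_n[w_{\beta_1}X]'(\gols-\gamma_1)\\
&-E_n[\tilde sX(\Delta Y-X'\gols)]'(\bml-\beta_1).
\end{align*}
The last two sample means are $O_p(1)$ because $\beta_1$ is regular. Assumption B(ii) and $\bar D=p+O_p(n^{-1/2})$ now give \eqref{dra}. \qed

\subsection*{A3. Proof of Theorem 4}

Write $w^*=w_{\beta^*}$ and $a_n=|\xi|+n^{-1/2}$. We use two variance bounds. First, $E[w^*\mid X]=\omega\{\exp(\xi u)-1\}$, so for any bounded function $f$ of $X$,
\begin{equation}\label{mean}
E_n[w^*f]=\xi E[\omega uf]+O_p(\xi^2+n^{-1/2})=O_p(a_n).
\end{equation}
Second, let $g_1,\dots,g_n$ be functions of $(D_j,X_j)_{j\le n}$ that vanish for treated units and satisfy $\max_i\|g_i\|=O_p(k_n)$. Then
\begin{equation}\label{noise}
E_n[ge]=O_p(k_nn^{-1/2}).
\end{equation}
Indeed, given $(D_j,X_j)_{j\le n}$, the summands are independent and centered by \eqref{id}. The conditional second moment of their mean is at most $n^{-1}\max_i\|g_i\|^2E_n[E(e^2\mid D,X)]$, and $E[e^2]$ is bounded. This conditioning argument is standard for balancing weights; see, e.g., \citet{AIW}.

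We also note that $w^*-w$ is uniformly $O(|\xi|)$ and vanishes for treated units. Further, $E_n[\eta^e]=O_p(n^{-1/2})$, $\bar D=p+O_p(n^{-1/2})$, $p=E[\pi^*]+O(|\xi|)$ and $E_n[(1-D)XX']^{-1}=O_p(1)$.

\medskip
\noindent\emph{The CBPS estimator.} Take $\beta=\beta^*$ in Section 3.1. Since $\tilde s\ge c(1-D)$, we have $\tilde H^{-1}=O_p(1)$. Multiplying \eqref{sec} by $X$, averaging, and using \eqref{bal} gives
\[
\hat\beta-\beta^*=\tilde H^{-1}E_n[w^*X]=O_p(a_n).
\]
The argument for \eqref{cont} then shows that $E_n|\tilde s-s_{\beta^*}|=o_p(1)$. It applies along the sequence because $M_a$ is $1-D$ times a bounded function of $X$, whose law is fixed. If the derivative of the link is Lipschitz, this average is $O_p(a_n)$. Since $E[s_{\beta^*}\mid X]=\kappa+O(|\xi|)$, the coefficient $\tilde\rho=\tilde H^{-1}E_n[\tilde sXr]$ satisfies $\tilde\rho-\rho=o_p(1)$, and $\tilde\rho-\rho=O_p(a_n)$ in the Lipschitz case.

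Now put $\gamma=\gamma^*+\delta\rho$ in \eqref{master}, and substitute $\Delta Y=X'\gamma^*+\delta r+e$:
\begin{align*}
\bar D(\tc-\tau)={}&p\,E_n[\eta^e]+E_n[(w^*-w)e]+\delta E_n[w^*(r-X'\rho)]\\
&-E_n[w^*X]'\bigl\{\delta(\tilde\rho-\rho)+\tilde H^{-1}E_n[\tilde sXe]\bigr\}.
\end{align*}
By \eqref{noise}, the second term is $O_p(R_n)$. By \eqref{mean}, the third is $E[\pi^*]K\xi\delta+O_p(\xi^2|\delta|+R_n)$. By both bounds, the fourth is $O_p(a_n)(|\delta|\,\|\tilde\rho-\rho\|+n^{-1/2})$. This is $o_p(|\xi\delta|)+O_p(R_n)$ in general, and $O_p(\xi^2|\delta|+R_n)$ in the Lipschitz case. Division by $\bar D$ proves \eqref{locc} and its refinement.

\medskip
\noindent\emph{The AIPW estimator.} Put $b=\beta_{1n}$ and $q=\dot\pi_b/\{\pi_b(1-\pi_b)\}$. The population likelihood equation is $E[q(\pi(X)-\pi_b)X]=0$. By Assumption L there are positive constants $c',C'$ with
\[
c'\|b-\beta^*\|^2\le E[q(\pi_b-\pi^*)X'(b-\beta^*)]=E[q(\pi(X)-\pi^*)X'(b-\beta^*)]\le C'|\xi|\,\|b-\beta^*\| .
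\]
Hence $\bml-\beta^*=O_p(a_n)$, and $\hat w=w_{\bml}$ is uniformly within $O_p(a_n)$ of both $w^*$ and $w$. By \eqref{noise}, $\gols-\gamma^*=O_p(|\delta|+n^{-1/2})$. Finally,
\[
\bar D(\ta-\tau)=p\,E_n[\eta^e]+E_n[(\hat w-w)e]+\delta E_n[\hat wr]-E_n[\hat wX]'(\gols-\gamma^*).
\]
By \eqref{mean} and \eqref{noise}, the last three terms are $O_p\bigl(a_n(|\delta|+n^{-1/2})\bigr)=O_p(|\xi\delta|+R_n)$. This proves \eqref{loca}. \qed

\subsection*{A4. Proof of Proposition 1}

Assumptions 1--4 hold by construction, and $v=E[Z^2X]=(2/3,0)'\ne0$. The smoothness and moment conditions in Assumptions A and L hold because $X$ is bounded, $|X'\beta|\le2$ and $V$ is normal. It remains to check the first steps.

The balancing and likelihood equations depend on the data only through the six cell frequencies of $(D,Z)$. When these are positive, each equation is the first-order condition of a strictly concave function, so it has at most one root. When all frequencies equal $1/6$, the root is $\beta=0$ and the Jacobian is nonsingular. By the implicit function theorem, each root is a smooth function of the frequencies near that point. The regression coefficients are in turn smooth functions of the frequencies and the cell means of $\Delta Y$.

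The cell probabilities tend to $1/6$, and the sample frequencies and cell means concentrate exponentially around their population values. For large $n$, the pseudo-true values are therefore unique and interior. The first steps are strongly consistent and, by the delta method, asymptotically linear. Their limiting covariances, $4E[XX']^{-1}$ for $\beta$ and $2E[XX']^{-1}$ for $\gamma$, are positive definite.

(i) Here $\pi^*=\kappa=1/2$ and $\omega=1$, so $X'\rho=2/3$ and $K=2E[Z^2(Z^2-2/3)]=4/9$. Also $\xi\delta=n^{-2/5}$, $R_n=O(n^{-7/10})$ and $E_n[\eta^e]=O_p(n^{-1/2})$. Both statements follow from Theorem 4.

(ii) Given $(D_j,X_j)_{j\le n}$, either estimator is linear in $V_1,\dots,V_n$, with coefficient $1/(n\bar D)$ on each treated unit. The corresponding coefficient in $E_n[\eta^e]$ is $2/n$. So $n$ times the difference is conditionally normal, with mean zero and variance at least $n(1-2\bar D)^2/\bar D$. This lower bound converges in distribution to $2\chi_1^2$, and hence the difference is not $o_p(n^{-1})$. \qed

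\end{document}
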